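# The General Routing Problem polyhedron with few required components: Strength of the cut inequalities and size of the facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the description of the General Routing Problem (GRP) polyhedron given by Corberán and Sanchis can be improved when the required edges and vertices form few connected components. With two components, the connectivity and R-odd inequalities always give at least 3/4 of the optimal deadheading cost, and this ratio is attained. If, in addition, exactly two vertices are R-odd, a new family, the interval inequalities, completes the description. Any finite list of positive integers occurs among the coefficients of a facet of this family on a suitable graph. Finally, we determine the worst-case size of the coprime integers in a facet-inducing inequality on $n$ vertices. It is $2^{\Theta(qn)}$ with two components and $q\ge2$ R-odd vertices, uniformly in $q$. It is $2^{\Theta(n^2)}$ for any fixed number $p\ge3$ of components and any fixed $q$. All our examples are Rural Postman instances.

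*Keywords:* General Routing Problem; Rural Postman Problem; Facets of polyhedra; Worst-case analysis

## 1. Introduction

In the *General Routing Problem* (GRP), due to Orloff [17], we look for a cheapest closed walk in an undirected graph that passes through given required edges and required vertices. When only edges are required, it is the *Rural Postman Problem* (RPP). Let $p$ be the number of connected components of the required subgraph, and $q$ the number of its vertices of odd degree. Corberán and Sanchis [5,6] studied the polyhedron GRP$(G)$ generated by the non-servicing (deadheading) parts of the solutions. The families of inequalities listed in [6] fall into three cases:

(a) For $p=1$, the trivial and R-odd inequalities describe GRP$(G)$, by a theorem of Edmonds and Johnson [8].

(b) For $p=2$, the connectivity inequalities are added.

(c) For $p\ge3$, there can also be K-C and honeycomb inequalities, the path-bridge inequalities of Letchford [14], and further facets taken from the Graphical Traveling Salesman Problem (GTSP).

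These inequalities give very strong bounds in practice [4]; see also Theis [19]. Moreover, the problem is polynomially solvable for fixed $p$ (Frederickson [9]). One could therefore hope that, for small $p$, a few more families with small coefficients would finish the description. We show that this is so only when $p=1$ or $(p,q)=(2,0)$, and we measure what is missing in the other cases.

1. For $p=2$, further valid inequalities can raise the bound on the deadheading cost by a factor of at most $4/3$. This factor is attained for every even $q\ge2$ (Theorem 3.1).
2. For $p=q=2$ we give a complete linear description (Theorem 4.1). Three shortest path computations solve this case, yet its facets can contain any prescribed positive integers (Corollary 4.1).
3. Let $\Phi(n,p,q)$ be the largest number that occurs in a facet-inducing inequality, written with coprime integers, on at most $n$ vertices. Theorems 3.1, 5.1 and 5.2, together with (a), give:

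| Case | $\Phi(n,p,q)$ |
|---|---|
| $p=1$, or $p=2$ and $q=0$ | at most $2$ |
| $p=2$ and $2\le q\le n$ | $2^{\Theta(qn)}$, with absolute constants |
| $p\ge3$, with $p$ and $q$ fixed | $2^{\Theta(n^2)}$ |

The first result measures strength as Goemans [10] did for the GTSP. The usual estimate by a matching plus a doubled connection (see [2, Lemma 3.12]) gives only the factor 2 when $p=2$.

Complicated facets are known in other settings. Every 0/1-polytope is a face of an asymmetric traveling salesman polytope (Billera and Sarangarajan [3]), and general 0/1-polytopes can have very large coefficients (Alon and Vu [1]). In the former result the number of cities, which plays the role of $p$, is unbounded. Letchford [15] characterizes GRP$(G)$ by projection from a GTSP variant on a larger graph, and particular interval inequalities may be obtainable in that way. To our knowledge, no superpolynomial lower bound on the coefficients was known for fixed $p$.

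## 2. Problem definition and notation

Let $G=(V,E)$ be a connected simple graph with required edges $E_R$ and required vertices $V_R$. We assume that $V_R$ contains the ends of all required edges. The vertex sets $V^1,\dots,V^p$ of the components of $(V_R,E_R)$ are the *R-components*. A vertex is *R-odd* if it meets an odd number of required edges, and *R-even* otherwise. We write $T$ for the set of R-odd vertices, so $q=|T|$ is even. An instance is *full* if every vertex meets a required edge; a full instance is an RPP instance.

A *semitour* is a vector $x\in\mathbb Z_+^E$, also viewed as a multigraph, such that its set of odd-degree vertices is $T$ and $V_R$ lies in one component of $E_R+x$. The convex hull GRP$(G)$ of the semitours is a full-dimensional polyhedron with recession cone $\mathbb R^E_+$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. The *trivial*, *connectivity* and *R-odd* inequalities are

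$$x_e\ge0,\tag{2.1}$$

$$x(\delta(S))\ge2\quad\text{if } S\cap V_R \text{ is the union of some, but not all, R-components},\tag{2.2}$$

$$x(\delta(S))\ge1\quad\text{if } |S\cap T|\text{ is odd}.\tag{2.3}$$

By blocking polarity [18, Section 5.8], the non-trivial facets are the inequalities $cx\ge1$ in which $c$ is a vertex of

$$\mathcal B=\{c\in\mathbb R_+^E: cx\ge1\text{ for every semitour }x\}.$$

Write such a facet as $cx\ge c_0$ with coprime integers. We call $c_0$ its *height*. We have $0\le c_e\le c_0$, because a larger coefficient could be lowered to $c_0$. Thus $\Phi(n,p,q)$ is the largest height among instances with at most $n$ vertices, $p$ R-components and $q$ R-odd vertices. (If there is no non-trivial facet, $\Phi=1$.)

We will use three elementary lemmas.

**Lemma 2.1.** *Suppose that a full instance with parameters $n_1,p_1,q_1$ has a facet of height $h$. Let $p\ge p_1$, let $q$ be even with $q_1\le q\le n$, and let $n\ge2n_1+6(p-p_1)$. Then $\Phi(n,p,q)\ge h$, and a full instance shows this.*

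**Proof.** Consider two operations: hanging a new required edge from a vertex, and joining a new required triangle to a vertex by one non-required edge. After either of them, a semitour consists of an old semitour and an independent choice of values on the new edges. The new polyhedron is thus a Cartesian product, and the old facets persist.

Apply the second operation $p-p_1$ times, which leaves at most $n/2$ vertices. Then hang one edge from each R-even vertex in turn, stopping when there are $q$ R-odd vertices. Each step adds two R-odd vertices, and the number of vertices at most doubles. If the R-even vertices run out first, all vertices are R-odd. In that case we hang pairs of edges from one vertex until there are $q\le n$ vertices. □

**Lemma 2.2.** *Let $gx\ge g_0$ be valid, and tight on a non-empty set $\mathcal T$ of semitours. Let $L$ be a linear form in the coefficients of edges used by members of $\mathcal T$, with $L(g)\ne0$. Then some non-trivial facet $cx\ge c_0$ is tight on $\mathcal T$ and has $L(c)\ne0$.*

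**Proof.** The inequality is a positive combination of facet-inducing inequalities, all of them tight on $\mathcal T$. One of them has $L\neq0$. It is not trivial, since $x_e\ge0$ is tight on $\mathcal T$ only if $e$ is unused. □

**Lemma 2.3.** *Let $c$ be a vertex of $\mathcal B$. Let $Q=\{\xi:A\xi\ge b\}$, and let $\Lambda$ be a matrix with $\Lambda Q\subseteq\mathcal B$, where $A$, $b$ and $\Lambda$ are integral. If $\Lambda\xi^*\le c$ for some $\xi^*\in Q$, then the height of $cx\ge1$ is at most $|\det M|$ for some square submatrix $M$ of $A$.*

**Proof.** Since $c$ is a vertex and $\mathcal B=\mathcal B+\mathbb R_+^E$, we have $\Lambda\xi^*=c$. Hence $\{\xi\in Q:\Lambda\xi=c\}$ is a non-empty face of $Q$. It contains a minimal face, which is the solution set of a subsystem $A'\xi=b'$. By Cramer's rule, this set has a point $\xi$ with $(\det M)\xi$ integral, for some non-singular submatrix $M$. So $(\det M)c$ is integral. □

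We always bound $|\det M|$ by the product of the $\ell_1$-norms of the rows of $M$.

## 3. Bounds obtained from the connectivity and R-odd inequalities

Given non-negative edge costs, let OPT be the minimum cost of a semitour and LP the minimum cost subject to (2.1)–(2.3). As in [6], the constant cost of servicing $E_R$ is not included. A *$T$-join* is an edge set whose set of odd-degree vertices is $T$. Edmonds and Johnson [8] proved that the minimum of a non-negative cost subject to (2.1) and (2.3) is the minimum cost of a $T$-join.

**Theorem 3.1.** *Let $p=2$. Then $\mathrm{LP}\ge\frac34\mathrm{OPT}$. For every even $q\ge2$, equality holds in some full instance with $\mathrm{OPT}>0$. If $q=0$, then (2.1) and (2.2) describe $\mathrm{GRP}(G)$.*

Part (a) of the proof is a splitting-off argument in the spirit of Goemans and Bertsimas [11]. It is applied to two families of cuts at once, as in the simultaneous splittings of Jordán [12].

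**Proof.** Let $d$ be the shortest path distance. Consider (2.1)–(2.3) on the complete graph on $V$, with costs $d$. Among the optimal solutions choose $x$ with the least sum of coordinates. Clearly $dx\le\mathrm{LP}$.

(a) *The vector $x$ uses no vertex outside $V_R$.* Suppose that $r\notin V_R$ and that $N=\{u:x_{ur}>0\}$ is non-empty. Write each cut constraint with $r\notin S$. The sets $S$ are of two kinds, (2.2) and (2.3). Call $S$ *tight* if its constraint holds with equality. No tight set $S$ contains $N$, because $S\cup\{r\}$ would then give a violated constraint.

Let $S$ and $S'$ be tight sets of the same kind that share a vertex $u\in N$. Either both $S\setminus S'$ and $S'\setminus S$, or both $S\cap S'$ and $S\cup S'$, are again of that kind. The first case is impossible, since

$$x(\delta(S))+x(\delta(S'))\ge x(\delta(S\setminus S'))+x(\delta(S'\setminus S))+2x_{ur}.$$

In the second case, $S\cup S'$ is tight by submodularity.

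If $N=\{u\}$, no tight set contains $u$, so $x_{ur}$ can be decreased. Hence $|N|\ge2$. For each kind, being equal or lying in a common tight set is an equivalence relation on $N$. It has at least two classes, since no tight set contains $N$.

Some pair is inequivalent in both relations. Indeed, take two vertices that are inequivalent in the first. If they are equivalent in the second, a vertex outside their class in the second relation forms the required pair with one of them.

For such a pair $u,v$, subtract a small $\varepsilon$ from $x_{ur}$ and $x_{vr}$, and add it to $x_{uv}$. Only cuts with $u,v\in S$ change, and none of these is tight. The cost does not increase and the sum of coordinates decreases, a contradiction.

(b) *The bound.* We may assume $\mathrm{OPT}=1$, and by (a) we work on $V_R$. Put $D=d(V^1,V^2)$ and $\theta=2D$. By (2.2), $\theta\le dx\le1$. Obtain $d'$ from $d$ by subtracting $\theta D$ on the edges of $\delta(V^1)$. Then $d'\ge(1-\theta)d\ge0$.

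Let $J$ be a $T$-join. If $J$ meets $\delta(V^1)$, it yields a semitour, so $d'(J)\ge(1-\theta)d(J)\ge1-\theta$. Otherwise, $J$ yields a semitour once a shortest path from $V^1$ to $V^2$ is added twice, so $d'(J)=d(J)\ge1-\theta$. By the theorem of Edmonds and Johnson, $d'x\ge1-\theta$. Therefore

$$\mathrm{LP}\ge d'x+\theta D\,x(\delta(V^1))\ge1-\theta+\theta^2\ge\tfrac34 .$$

If $q=0$, the empty $T$-join shows that $\theta=1$. Then $\mathrm{LP}=\mathrm{OPT}$ for all non-negative costs, so the two polyhedra coincide.

(c) *Equality.* Let $V^1$ be a required path $s,w,t$, and let $V^2$ be a required triangle containing vertices $u$ and $v$. Required edges cost 4. Add the edge $st$, of cost 2, and the edges $su,uw,wv,vt$, of cost 1.

A semitour that avoids the required edges either uses all four unit edges, or uses $st$ and some unit edge twice. Hence $\mathrm{OPT}=4$. The vector with value $\frac12$ on the five added edges satisfies (2.1)–(2.3) and costs 3. For larger $q$, hang pairs of required edges of cost 0 from $w$ and give them value 1. □

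## 4. Interval inequalities

In the last example, the fractional point is cut off by an inequality whose restriction to the non-required edges is

$$2x_{st}+x_{su}+x_{uw}+x_{wv}+x_{vt}\ge4 .$$

In this section we generalize it. We assume that $p=2$ and $T=\{s,t\}$. Both R-odd vertices lie in the same R-component, say $V^1$.

An *interval configuration* consists of numbers $m,D\ge0$ and, for each vertex $v$, a real interval $[\alpha_v,\beta_v]$ and a number $\varphi_v$, satisfying:

(I.1) The intervals of $s$ and $t$ are $[0,0]$ and $[m,m]$.

(I.2) $\beta_v-\alpha_v\ge2D$ for every $v\in V^2$.

(I.3) $\varphi=0$ on $V^1$ and $\varphi=D$ on $V^2$.

Its *interval inequality* is

$$\sum_{uv\in E}c_{uv}x_{uv}\ge m+2D,\qquad c_{uv}=\max\{|\alpha_u-\alpha_v|,\ |\beta_u-\beta_v|,\ |\varphi_u-\varphi_v|\}.\tag{4.1}$$

**Theorem 4.1.** *If $p=q=2$, the interval inequalities are valid and, together with the trivial inequalities, describe $\mathrm{GRP}(G)$.*

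**Proof.** Any semitour has a connected component $C$ that meets $V^1$ and contains a vertex $v\in V^2$. If $s\in C$, then $C$ is a trail from $s$ to $t$ through $v$. Its two parts cost at least $\beta_v$ and $m-\alpha_v$, and (I.2) applies. If $s\notin C$, then $C$ is a closed trail, which costs at least $2D$ by (I.3). In that case the component of $s$ costs at least $m$. This proves validity.

For completeness we use shortest path potentials. Let $gx\ge g_0$ be a non-trivial facet, and let $d$ be the distance for the costs $g$. Set

$$m=d(s,t),\qquad D=\tfrac12(g_0-m),$$

$$\alpha_v=m-d(v,t),\qquad\beta_v=d(s,v),\qquad\varphi_v=\min\{D,d(v,V^1)\}.$$

Every semitour contains an $s$–$t$ path, so $D\ge0$. Clearly $\alpha_v\le\beta_v$ and (I.1) holds. An $s$–$t$ walk through a vertex of $V^2$ is a semitour, which gives (I.2). An $s$–$t$ path plus a doubled path from $V^1$ to $V^2$ is a semitour, which gives (I.3). The resulting inequality has $c\le g$ and right-hand side $g_0$. Together with (2.1), it implies $gx\ge g_0$. □

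We now look for facets in this family. Let $A$ be a finite set of at least three real numbers, with minimum $0$ and maximum $m$. Let $\mathcal J$ be a set of intervals with endpoints in $A$ that includes $s=[0,0]$, $t=[m,m]$ and $[0,m]$.

Let $G$ be the complete graph with $V^1=\mathcal J$ and $V^2=A$. Its required edges are a Hamiltonian $s$–$t$ path of $V^1$ and a Hamiltonian cycle of $V^2$. Take $D=m/2$. Give each $J\in\mathcal J$ the interval $J$, and each $a\in A$ the interval $[a-D,a+D]$. Then (4.1) becomes

$$cx\ge2m,\tag{4.2}$$

where, for $a,b\in A$ and $J=[\alpha,\beta]$, $K=[\alpha',\beta']$ in $\mathcal J$,

$$c(a,b)=|a-b|,\qquad c(J,K)=\max\{|\alpha'-\alpha|,|\beta'-\beta|\},$$

$$c(J,a)=D+\max\{0,\ \alpha-a,\ a-\beta\}.$$

The last formula holds because $(D+\alpha-a)+(D+a-\beta)\ge0$.

Call $f:A\to\mathbb R$ *compatible* if $f(0)=0$ and, for all $J,K\in\mathcal J$ and $\sigma=\pm1$,

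$$\alpha'-\alpha=\sigma(\beta'-\beta)\quad\Longrightarrow\quad f(\alpha')-f(\alpha)=\sigma\,(f(\beta')-f(\beta)).$$

Thus $f$ preserves equality of lengths and equality of midpoints within $\mathcal J$. It is a restricted form of a Freiman homomorphism.

**Theorem 4.2.** *Inequality (4.2) is facet-inducing for $\mathrm{GRP}(G)$ if and only if every compatible function has the form $f(a)=\lambda a$.*

**Proof.** Suppose that the condition holds, and let $gx=g_0$ be satisfied by all semitours with $cx=2m$. Put

$$M=g(s,t),\qquad\Delta=\tfrac12(g_0-M),\qquad f(a)=g(s,a)-\Delta .$$

Each walk listed below is a semitour of $c$-cost $2m$. Immediate repetitions of a vertex are skipped, and we set $g(v,v)=0$.

(a) *Edges $(J,a)$ with $a\in J$.* The edge $st$ plus two copies of $(J,a)$ is tight, so $g(J,a)=\Delta$. In particular, $f(0)=0$.

(b) *Edges at $s$ and $t$.* The walk $s,a,t$ gives $g(a,t)=\Delta+M-f(a)$. Taking $a=m$ gives $f(m)=M$. The walks $s,J,\beta,t$ and $s,\alpha,J,t$ give $g(s,J)=f(\beta)$ and $g(J,t)=M-f(\alpha)$.

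(c) *Other edges meeting $V^2$.*

- For $a<b$, the walk $s,a,b,t$ gives $g(a,b)=f(b)-f(a)$.
- For $a>\beta$, the walk $s,J,a,t$ gives $g(J,a)=\Delta+f(a)-f(\beta)$.
- For $a<\alpha$, the walk $s,a,J,t$ gives $g(J,a)=\Delta+f(\alpha)-f(a)$.

(d) *Edges within $V^1$.* Let $J\ne K$.

- If $c(J,K)=\beta'-\beta$, the walk $s,J,K,\beta',t$ gives $g(J,K)=f(\beta')-f(\beta)$.
- If $c(J,K)=\alpha'-\alpha$, the walk $s,\alpha,J,K,t$ gives $g(J,K)=f(\alpha')-f(\alpha)$.

The remaining cases follow by exchanging $J$ and $K$.

When $|\alpha'-\alpha|=|\beta'-\beta|$, part (d) gives two expressions for $g(J,K)$. Their equality says that $f$ is compatible. Hence $f(a)=\lambda a$ and $M=\lambda m$. The walk $s,0,[0,m],m,t$ gives $4\Delta=M+2\Delta$, so $\Delta=\lambda D$. Therefore $(g,g_0)=\lambda(c,2m)$, and (4.2) induces a facet.

Conversely, let $f$ be compatible and not of that form. Replace each $a\in A$ by $a+\varepsilon f(a)$. For small $|\varepsilon|$ the order of $A$ is preserved, and compatibility preserves the ties in the maximum defining $c(J,K)$. So the new inequality (4.2) is

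$$(c+\varepsilon g)x\ge2m+2\varepsilon f(m),$$

with $g$ independent of $\varepsilon$. It is valid for both signs of $\varepsilon$, so every semitour with $cx=2m$ satisfies $gx=2f(m)$. Since $g(0,a)=f(a)$ and $c(0,a)=a$, the vector $g$ is not a multiple of $c$. Hence (4.2) does not induce a facet. □

**Corollary 4.1.** *Let $k_1,\dots,k_r$ be positive integers. There is a full instance with $p=q=2$ and at most $8+6\sum_i\log_2k_i$ vertices that has a facet whose coprime integer coefficients include $k_1,\dots,k_r$. Moreover, for every $\ell\ge1$, some full instance with $p=q=2$ and $3\ell+5$ vertices has a facet of height $2^{\ell+1}$.*

**Proof.** Build each $k_i$ from 1 by doubling and adding 1, following its binary expansion. Merge the numbers obtained and append twice the largest. This gives $1=a_0<\dots<a_\ell=m$, with $m$ even and $\ell\le1+2\sum_i\log_2k_i$. For each $i\ge1$, fix a representation $a_i=a_j+a_h$ with $j,h<i$.

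Let $A=\{0,a_0,\dots,a_\ell\}$. Let $\mathcal J$ consist of $s$, $t$, all intervals $[0,a_i]$, and the interval $[a_j,a_i]$ of each representation. There are $3\ell+5$ vertices.

The intervals $[a_j,a_i]$ and $[0,a_h]$ have equal length, so a compatible $f$ satisfies $f(a_i)=f(a_j)+f(a_h)$. By induction, $f(a)=f(1)a$, and (4.2) induces a facet. Its coefficients are integers and $c(0,a_i)=a_i$. As $a_0=1$, they are coprime and the height is $2m$. For the last statement take $a_i=2^i$. □

## 5. Height of the facets

We now allow any number of R-odd vertices. We first prove the upper bound for two components, and then give the construction used for the lower bounds.

Let $p=2$ and $q\ge2$, and let $d$ be the distance for some non-negative costs. For $a\in T$, let $W_a$ be the R-component that does not contain $a$. Define costs $d^a$ on the complete graph on $T$ by $d^a(u,v)=d(u,v)$ if $a\notin\{u,v\}$, and

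$$d^a(a,b)=\min\Big\{d(a,b)+2d(V^1,V^2),\ \min_{w\in W_a}\big(d(a,w)+d(w,b)\big)\Big\}.$$

**Lemma 5.1.** *For $p=2$ and $q\ge2$, OPT is the minimum, over $a\in T$, of the least $d^a$-cost of a perfect matching of $T$.*

**Proof.** Replacing distances by shortest paths turns such a matching into a semitour of the same cost.

Conversely, take a semitour and a component $C$ of it that meets both $V^1$ and $V^2$. Decompose every component containing R-odd vertices into trails whose ends form a perfect matching of $T$. If $C$ has no R-odd vertex, it costs at least $2d(V^1,V^2)$, and any $a$ will do.

Otherwise, we may assume that some trail of $C$ meets both R-components. Indeed, if none does, a trail with ends in $V^1$ shares a vertex with a trail with ends in $V^2$, and we exchange their tails there. Choose $a$ to be an end of a trail that meets both. □

**Lemma 5.2.** *For even $q$ with $2\le q\le n$, we have $\Phi(n,2,q)\le2^{13qn}$.*

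**Proof.** We use Edmonds' matching theorem with laminar duals ([7]; [18, Chapters 25 and 26]). All perfect matchings of $T$ have $\omega$-cost at least 1 if and only if there are a laminar family $\mathcal L$ of odd subsets of size at least 3, numbers $\mu_u$ for $u\in T$, and numbers $\nu_S\ge0$ for $S\in\mathcal L$, such that

$$\mu_u+\mu_v-\sum_{S\ni u,v}\nu_S\le\omega(u,v)\quad(u\ne v),\qquad\sum_u\mu_u-\sum_S\tfrac{|S|-1}2\,\nu_S\ge1 .$$

Note that $|\mathcal L|\le q$. To make the rows short, we use the variables $\sigma_S=\sum_{S'\supseteq S}\nu_{S'}$. Each $\nu_S$ is then one such variable or a difference of two. The left-hand side of the first inequality becomes $\rho(u,v)=\mu_u+\mu_v-\sigma_S$, where $S$ is the smallest member containing $u$ and $v$. The last term is absent if there is no such member.

Let $c$ be a vertex of $\mathcal B$ and $d$ its distance. By Lemma 5.1, each $d^a$ has a dual solution of this form. Fix its family $\mathcal L^a$. The point $\xi^*$ consists of the values $\mu^a_u$ and $\sigma^a_S$, together with

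$$\pi_a(v)=d(a,v),\qquad\pi_0(v)=d(v,V^1),\qquad\Delta=d(V^1,V^2)\qquad(a\in T,\ v\in V).$$

It has at most $2q^2+(q+1)n+1\le4qn$ coordinates, which we now treat as variables. For each edge $e=uv$, consider the forms $\pm(\pi_i(u)-\pi_i(v))$ with $i\in T\cup\{0\}$. Let $\Lambda_e$ be one that is largest at $\xi^*$. Define $Q$ by the following constraints:

(i) $\Lambda_e\ge\pm(\pi_i(u)-\pi_i(v))$ for all $e=uv$ and all $i$.

(ii) $\pi_a(a)=0$ for $a\in T$, $\pi_0=0$ on $V^1$, and $\pi_0\ge\Delta$ on $V^2$.

(iii) $\rho^a(u,v)\le\pi_u(v)$ for distinct $a,u,v\in T$.

(iv) $\rho^a(a,b)\le\pi_a(b)+2\Delta$ and $\rho^a(a,b)\le\pi_a(w)+\pi_b(w)$, for distinct $a,b\in T$ and $w\in W_a$.

(v) $\nu^a_S\ge0$ for $a\in T$ and $S\in\mathcal L^a$.

(vi) $\sum_u\mu^a_u-\sum_S\frac{|S|-1}2\nu_S^a\ge1$ for $a\in T$.

We have $\xi^*\in Q$ and $\Lambda\xi^*\le c$. Let $\xi\in Q$. By (i) and (ii), the costs $\Lambda\xi$ are non-negative, and their distance $\hat d$ satisfies $\hat d(a,v)\ge\pi_a(v)$ and $\hat d(V^1,V^2)\ge\Delta$. By (iii)–(vi), all perfect matchings have $\hat d^{\,a}$-cost at least 1. So $\Lambda\xi\in\mathcal B$, by Lemma 5.1.

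The $q$ rows (vi) have $\ell_1$-norm at most $2q^2$, and all other rows have norm at most 6. By Lemma 2.3, the height is at most $6^{4qn}(2q^2)^q\le2^{13qn}$. □

Corollary 4.1 spends three vertices on each doubling of a coefficient. To match Lemma 5.2, each vertex must take part in about $q$ doublings. We use a telescope of Möbius bands and fold it onto few vertices. This plan comes from Newman's construction [16] of small complexes with large torsion, which follows work of Kalai [13] and credits the telescope to Speyer. Our setting needs a further property: the triangles of the telescope must be exactly the cheapest triangles for some edge costs. A quadratic cost will ensure this.

From here on, $x,y,z$ denote vertices of a complete tripartite graph with classes $X,Y,Z$. An *alternating form* is a linear form

$$L(c)=c(xy)-c(\tilde xy)+c(\tilde x\tilde y)-c(x\tilde y),\qquad x,\tilde x\in X,\quad y,\tilde y\in Y.$$

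**Lemma 5.3.** *Let $k,m$ be positive integers with $km\ge2$, and let $|X|=8k$, $|Y|=16m$ and $|Z|=16(k+m)$. There are real edge weights $w$ and alternating forms $L,L'$ such that:*

(1) *Every triangle has non-negative weight.*

(2) *$L(w)\ne0$, and each edge of $L$ lies in a triangle of weight zero.*

(3) *If $c$ has the same sum on all triangles of $w$-weight zero, then $L'(c)=2^{km-1}L(c)$.*

**Proof.** (a) *The telescope.* We build a tripartite graph $\Gamma$ with layers $0,\dots,N$, where $N=km-1$. Layer 0 is a cycle $x_0^0,y_0^0,x_1^0,y_2^0$. Subscripts of $x$ are read modulo 2, and those of $y$ and $z$ modulo 4. For $r=1,\dots,N$, add the following ten vertices in order, joining each one to all the vertices of the path shown.

| New vertex | Path |
|---|---|
| $z_i^r$, $i=0,\dots,3$ | $x_i^{r-1},\ y_{2i}^{r-1},\ x_{i+1}^{r-1}$ |
| $y_i^r$, $i=0,\dots,3$ | $z_{i-1}^r,\ x_i^{r-1},\ z_i^r$ |
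| $x_1^r$ | $y_0^r,\ z_0^r,\ y_1^r,\ z_1^r,\ y_2^r$ |
| $x_0^r$ | $y_2^r,\ z_2^r,\ y_3^r,\ z_3^r,\ y_0^r$ |

Each path is induced. So every new triangle consists of the new vertex and an edge of its path, and lies within two consecutive layers.

Let $\psi$ be 1 on the edge $x_0^0y_0^0$ and 0 on the other edges of layer 0. We can extend $\psi$ to $\Gamma$ with sum zero on every triangle: at each new vertex, fix one edge and solve for the others along the path.

Orient the edges from $x$- to $y$-, from $y$- to $z$-, and from $z$- to $x$-vertices. Let $L_r(c)$ be the signed sum of $c$ along the cycle $C_r=(x_0^r,y_0^r,x_1^r,y_2^r)$.

Suppose that $c$ has sum zero on all triangles. Then the signed sum along a walk is unchanged when a path of the table is replaced by the two edges joining its ends to the new vertex. Start with $C_{r-1}$ traversed twice. The first row of the table turns it into

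$$(x_0^{r-1},z_0^r,x_1^{r-1},z_1^r,x_0^{r-1},z_2^r,x_1^{r-1},z_3^r).$$

The second row turns this into $(y_0^r,z_0^r,\dots,y_3^r,z_3^r)$, and the last two rows give $C_r$. Hence $L_r(c)=2L_{r-1}(c)$, and

$$L_N(c)=2^NL_0(c).\tag{5.1}$$

Adding a constant to $c$ changes no $L_r$. So (5.1) holds whenever $c$ has the same sum on all triangles of $\Gamma$.

(b) *Folding.* Place the layers, in order, along a Hamiltonian path of the grid $\{0,\dots,k-1\}\times\{0,\dots,m-1\}$. Let $P(v)=(a(v),b(v))$ be the position of the layer of $v$. Along an edge, $P$ changes by $0$, $\pm(1,0)$ or $\pm(0,1)$.

The *label* of an $x$-, $y$- or $z$-vertex $v$ is $a(v)$, $b(v)$ or $a(v)+b(v)$, respectively. Identify two vertices when they have the same letter, subscript and label, and the same position modulo 4. This leaves at most $8k$, $16m$ and $16(k+m)$ vertices in the three classes, which we place in $X$, $Y$ and $Z$.

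Distinct edges of $\Gamma$ have distinct images. Indeed, the residues determine the change of position along the edge. The two labels then determine both positions, and the letters and subscripts determine the vertices.

(c) *Weights.* Write $\xi,\eta,\zeta$ for the labels of $x,y,z$. On the edges of $\Gamma$, and hence on their images, put

$$w_0(xy)=(\xi+\eta)^2,\qquad w_0(xz)=-2\xi\zeta-(a(x)-a(z))^2,$$

$$w_0(yz)=\zeta^2-2\eta\zeta-(b(y)-b(z))^2 .$$

Consider a triangle formed by the images of edges $xy$, $y'z$ and $x'z'$, where $x,x'$ are identified, and likewise $y,y'$ and $z,z'$. Its $w_0$-weight is

$$(\xi+\eta-\zeta)^2-(a(x')-a(z'))^2-(b(y')-b(z))^2.\tag{5.2}$$

The sum of $P(y)-P(x)$, $P(z)-P(y')$ and $P(x')-P(z')$ is zero modulo 4. Its coordinates have absolute value at most 3, so it is zero. Since identified vertices have equal labels, there is an integer $h$ with

$$P(x')-P(x)=(0,4h),\quad P(y)-P(y')=(-4h,0),\quad P(z)-P(z')=(4h,-4h).$$

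Consequently,

$$\xi+\eta-\zeta=(a(x')-a(z'))+(b(y')-b(z))-4h.$$

If $h\ne0$, then (5.2) is at least $4-2>0$. If $h=0$, the three edges form a triangle of $\Gamma$. One of $a,b$ is constant on that triangle, so (5.2) is zero.

Let $w=w_0+\varepsilon\psi$ on the image of $\Gamma$, with $\varepsilon>0$ small, and let $w$ be sufficiently large on all other edges. Then (1) holds, and the triangles of weight zero are exactly the images of the triangles of $\Gamma$.

Take $L=L_0$ and $L'=L_N$. As $w_0$ is constant on $C_0$, we have $L(w)=\varepsilon$. Each edge of $C_0$ forms a triangle with $z_0^1$ or $z_1^1$. This proves (2), and (3) follows from (5.1). □

**Theorem 5.1.** *For all $n\ge512$ and all even $q$ with $2\le q\le n$,*

$$2^{-17}qn\le\log_2\Phi(n,2,q)\le13\,qn .$$

*The lower bound holds for full instances.*

**Proof.** The upper bound is Lemma 5.2. For $q<16$, apply Corollary 4.1 with $\ell=\lfloor(n-10)/6\rfloor$, followed by Lemma 2.1. This gives $\log_2\Phi\ge n/12$, which suffices.

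Let $q\ge16$. Apply Lemma 5.3 with $m=\lfloor n/128\rfloor$ and $k=\min\{m,\lfloor q/16\rfloor\}$.

(a) *The instance.* Let $G$ be the complete graph with

$$V^1=Y\cup Z,\qquad V^2=\{x^+,x^-:x\in X\}.$$

The required edges are a Hamiltonian cycle of $V^1$ and a spanning star of $V^2$. Then $T=V^2$, so $G$ has $16k$ R-odd vertices and $32(k+m)$ vertices in all.

Give cost 2 to the edges $x^+x^-$, $x^+y$ and $x^-z$, cost 1 to the edges $yz$, and cost $2|X|+4$ to all other edges. Call this cost vector $\bar g$. Each triangle $xyz$ defines a semitour of cost $2|X|+3$. It consists of the path $x^+,y,z,x^-$ and the edges $u^+u^-$ for $u\in X\setminus\{x\}$.

(b) *Every other semitour costs at least $2|X|+4$.* Take a semitour of cost at most $2|X|+3$. It uses only edges of cost 1 and 2, and each edge of cost 2 meets exactly one pair $\{x^+,x^-\}$.

Every pair meets some edge of the semitour. The number of edges leaving a pair is even, and it is positive for at least one pair. The cost bound therefore forces one pair to meet exactly two edges, both leaving it. Every other pair meets only its own edge, once, and there is at most one edge of cost 1. By parity, the two leaving edges are $x^+y$ and $x^-z$, and the edge $yz$ is present.

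(c) *A facet of large height.* Identify $x^+y$ with $xy$ and $x^-z$ with $xz$. Extend $w$ by zero, and put $g=\bar g+\varepsilon w$. For small $\varepsilon>0$ we have

$$g\ge\frac{2|X|+3}{2|X|+4}\,\bar g .$$

By (b) and Lemma 5.3(1), every semitour has $g$-cost at least $2|X|+3$. Equality holds for the semitours of the triangles of $w$-weight zero. Also $L(g)=\varepsilon L(w)\ne0$. Lemma 2.2 gives a facet, with coprime integer coefficients $c$ and height $c_0$, that is tight on these semitours and has $L(c)\ne0$.

Replace each $c(x^+y)$ by $c(x^+y)-c(x^+x^-)$. This changes no alternating form, and the resulting weights have the same sum on all triangles of $w$-weight zero. By Lemma 5.3(3),

$$2c_0\ge|L'(c)|=2^{km-1}|L(c)|\ge2^{km-1}.$$

Finally, $16k\le q$ and $64(k+m)\le n$, so Lemma 2.1 gives $\log_2\Phi(n,2,q)\ge km-2$. We have $km\ge4$, $m\ge n/256$ and $k\ge q/256$. Hence $km-2\ge km/2\ge2^{-17}qn$. □

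With a third R-component, no R-odd vertices are needed.

**Theorem 5.2.** *For every fixed $p\ge3$ and fixed even $q\ge0$, we have $\log_2\Phi(n,p,q)=\Theta(n^2)$. The lower bound holds for full instances.*

**Proof.** Apply Lemma 5.3 with $k=m\ge2$. Take the complete graph on $X\cup Y\cup Z$, with a required Hamiltonian cycle in each class. It has $56m$ vertices, three R-components and no R-odd vertex.

Let $\bar g$ be 1 between classes and 4 within them. The semitours of cost at most 3 are exactly the triangles $xyz$. As in part (c) above, Lemmas 2.2 and 5.3 applied to $\bar g+\varepsilon w$ give a facet of height at least $2^{m^2-2}$. Lemma 2.1, with $m=\lfloor(n-6(p-3))/112\rfloor$, gives the lower bound.

For the upper bound, put $K=q/2+2(p-1)$. Let $Q$ be the set of non-negative functions $d$ on pairs of vertices that satisfy the triangle inequalities, and that satisfy $d(F)\ge1$ for every semitour $F$ of the complete graph with at most $K$ edges, counted with multiplicity. Let $\Lambda$ be restriction to $E$.

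We check that $\Lambda Q\subseteq\mathcal B$ by a standard shortcutting argument (compare [2, Lemma 3.12]). Given a semitour, add $E_R$ and take an Euler tour of the component containing $V_R$. Skip its non-required vertices and remove $E_R$ again. Keep $p-1$ edges that link the R-components. The remaining edges have at most $q+2(p-1)$ odd-degree vertices, and contain edge-disjoint paths pairing them. Replace these paths by single edges and discard the rest. The result is a semitour with at most $K$ edges and no greater $d$-cost.

If $c$ is a vertex of $\mathcal B$, its distance function lies in $Q$ and is at most $c$ on $E$. All rows defining $Q$ have $\ell_1$-norm at most $K$. By Lemma 2.3, $\Phi(n,p,q)\le K^{n(n-1)/2}$. □

Note that every K-C or honeycomb inequality on three R-components has right-hand side 4 in the scaling of [6].

## 6. Conclusions

The trivial, connectivity and R-odd inequalities describe GRP$(G)$ for all instances with given $p$ and $q$ exactly when $p=1$ or $(p,q)=(2,0)$. In every other case the facet coefficients grow at least exponentially with $n$, so no finite list of configurations can give a complete description.

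For two R-components, the remaining facets can improve the bound on the deadheading cost by one third and no more, and a five-edge pattern already achieves this. Writing all of them down takes integers of $\Theta(qn)$ bits in the worst case. For $q=2$ they are all interval inequalities. These can be separated by a single linear program of polynomial size: fix $m+2D=1$ and minimize the left-hand side of (4.1) over all configurations.

We have not tried to optimize the constants in Theorem 5.1. We also leave open the exact ratio corresponding to Theorem 3.1 for each fixed $p\ge3$.
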